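# How many positions does a Back Door expression need? Variance bounds on Chain Event Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Back Door expression of Thwaites and Smith evaluates a singular manipulation of a Chain Event Graph (CEG) through a set of downstream positions which each manipulated path meets exactly once. We ask how much precision is lost by recording so little of each path, for uncoloured CEGs with a response in $[0,1]$. If the forced edge has probability $1/M$, any fixed number of such sets can leave the Cramér–Rao bound above its complete-data value $V^*$ by a factor of order $M$.

We give an expression which uses first entries into sets instead. It is valid for all edge probabilities. When tuned to the true ones, it records on average at most $b$ positions per unit, besides the manipulated steps and the response, and has asymptotic variance at most $V^*+3s^2D/b$. Here $s^2$ is the manipulated variance of the response and $D$ is the relative entropy of the manipulation. For singular manipulations and $b\ge1$, the excess over $V^*$ can also be made $O(\log(2+V^*)/b)$. Neither bound involves the size of the graph. For $b\ge1$, both are optimal in the worst case, up to constants, among schemes which decide whether to record a position on reaching it.

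If forced edges have probability at least $1/M$ and no unit may have more than $r$ further positions recorded, the worst-case loss relative to $1+V^*$ has order $\sqrt M$ for $r=1$, and $1+(\log M)/r$ for $r\ge2$. The upper bounds fail for coloured CEGs.

## 1 Introduction

When paths in a Chain Event Graph meet at a position, units with different histories share a distribution for their future. Untreated units can therefore tell us what happens to treated ones. Thwaites & Smith (2006) exploit this in their Back Door expression, whose blocking set lies *downstream* of the manipulation. Their condition (A) requires each manipulated path to meet this set exactly once. Later work (Thwaites, Smith & Riccomagno, 2010; Thwaites, 2013) enlarges the classes of manipulations and blocking sets. Its concern is identification, whereas ours is precision.

Precision is well understood when a variable is either always or never measured. Adjustment can be inefficient when mediators are ignored (Rotnitzky & Smucler, 2020), and conditioning on a surrogate can reduce variance (Athey et al., 2019). The complete-data bound for Markov models is known (Kallus & Uehara, 2020), and Cheikhi & Russo (2023) compare the use of every intermediate state with the use of none. Guo, Perković & Rotnitzky (2023) determine which variables of a Bayesian Network (BN) can be left unmeasured at no loss. Chae et al. (2026) study how to spend a budget of annotations in policy evaluation. We know of no earlier result showing that a bounded number of recorded states gives nearly full efficiency, uniformly in the size of the model.

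Section 2 describes the recording schemes that we compare. In section 3 we replace condition (A) by a *relay* of blocking sets and prove such a result (Proposition 2). Section 4 shows that sets satisfying (A) can be almost useless, and that no scheme improves on the worst-case excess variance of relays by more than a constant factor. Section 5 treats a fixed limit on the positions recorded for each unit, and section 6 treats colours.

Two ideas have precedents elsewhere. Recording a process when it has moved far enough is event-triggered sampling (Åström & Bernhardsson, 2002). Averaging only some of a collection of importance weights is used in particle filters by Whiteley, Lee & Heine (2016).

## 2 Recording schemes on CEGs

We take a CEG to be a finite directed acyclic graph, with parallel edges allowed, in which every vertex lies on a *route* from the root $w_0$ to the sink. The edge probabilities $\pi(e)$ are positive. Until section 6 the CEG is *uncoloured*: the model requires only that these probabilities sum to one at each position. Each edge into the sink carries a value of a response $Y\in[0,1]$. We split the sink into one *terminal* for each value.

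A *manipulation* replaces the probabilities on the edges leaving a set $U$ of positions by specified probabilities $\hat\pi(e)\ge0$. It is *singular* if every route meets $U$ exactly once and, at each $u\in U$, one *forced* edge receives probability 1. A singular manipulation has *overlap* $1/M$ if $\pi(e)\ge1/M$ for every forced edge.

We write $P,E$ for the idle law, $\pi(w)$ for the probability of passing through $w$, and $\pi(w\mid x)$ for the probability of going on from $x$ to $w$, with $\pi(w\mid w)=1$. Hats denote the manipulated versions. The target is $\theta=\hat EY$.

For a singular manipulation, let $u'$ be the end of the forced edge at $u$. Condition (A) says that every path from any $u'$ to the sink meets the downstream set $W_Z$ exactly once. It gives

$$\pi(y\mid Do\ Int)=\sum_{u\in U}\sum_{w\in W_Z}\pi(u)\,\pi(w\mid u')\,\pi(y\mid w). \tag{2.1}$$

This is expression (3.3) of Thwaites & Smith (2006). Their Proposition 1 rewrites it under a further condition (B), which plays no part here.

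**Example 1.** A machine is overloaded with probability $1/M$ (position $w_1$), and is otherwise run normally ($w_2$). An overloaded machine enters one of $n$ states of wear $a_1,\dots,a_n$, chosen uniformly. A machine run normally does the same with probability $1/2$, and otherwise finishes its job at once. From $a_i$ the machine finishes or moves to $a_{i+1}$, each with probability $1/2$, and from $a_n$ it always finishes. Wherever it finishes, its product is good ($Y=1$) or bad ($Y=0$) with equal probability, although the model does not assume this. The manipulation forces an overload.

The $a_i$ lie on one path, so a set satisfying (A) cannot contain two of them. What we would like to record is the *first* $a_i$ that a machine meets.

To describe such records, insert a *marker* vertex in the middle of each edge leaving $U$. Call the root, the members of $U$, the markers and the terminals *free*.

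**Definition 1.** A *scheme* $S$ gives each unit a finite-valued random seed, with known distribution and independent of its route. When the unit reaches a vertex which is not free, the scheme decides whether to *log* it, using the seed and the path so far. A vertex on the route is *recorded* if it is free or logged. The *record* consists of the seed and the recorded vertices. The *cost* of $S$ is the expected number of logged vertices under $P$.

**Definition 2.** For a fixed scheme $S$, let $V(S)=\sup(\theta')^2/I$. The supremum is over smooth curves of edge probabilities through $\pi$. Here $\theta'$ is the derivative of $\theta$ along the curve, $I$ is the Fisher information in one record, and $0/0=0$.

This is the Cramér–Rao bound. By the convolution theorem, no regular estimator based on independent records has asymptotic variance below $V(S)$ (van der Vaart, 1998, chapters 8 and 25). As is usual in optimal design, $S$ may be tuned to the $\pi$ at which $V(S)$ is evaluated. Our lower bounds hold in spite of this, and we consider imperfect tuning at the end of section 3.

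Let $O$ be the set of non-terminal vertices outside $U$. Let $v(w)$ be the manipulated mean of $Y$ starting from $w$, and let $w^+$ be the vertex after $w$ on a route. Put

$$\rho(w)=\frac{\hat\pi(w)}{\pi(w)},\qquad \sigma^2(w)=\operatorname{Var}(v(w^+)\mid w),\qquad V^*=\sum_{w\in O}\pi(w)\rho(w)^2\sigma^2(w),$$

$$s^2=\hat E(Y-\theta)^2,\qquad D=\sum_{u\in U}\hat\pi(u)\sum_{e\text{ leaving }u}\hat\pi(e)\log\frac{\hat\pi(e)}{\pi(e)}.$$

Thus $D$ is the relative entropy of $\hat P$ with respect to $P$, and $D\le\log M$ under overlap $1/M$. Since $v$ is a martingale along manipulated routes,

$$\sum_{w\in O}\hat\pi(w)\sigma^2(w)\le s^2\le\tfrac14. \tag{2.2}$$

The first inequality is an equality for singular manipulations.

**Definition 3.** A *system of weights* gives each $w\in O$ on a route a number $A_w$, depending on the seed and the path up to $w$, such that $E[A_w\mid w]=\rho(w)$. Put

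$$\psi_A=\sum_{w\in O\text{ on the route}}A_w\,\big(v(w^+)-v(w)\big).$$

The next lemma is the standard influence-function calculation. We write $1_w$ for the indicator of passing through $w$.

**Lemma 1.** *Every system of weights satisfies*

$$E\psi_A^2=\sum_{w\in O}\sigma^2(w)E[A_w^21_w]=V^*+\sum_{w\in O}\pi(w)\sigma^2(w)\operatorname{Var}(A_w\mid w). \tag{2.3}$$

*If $\psi_A$ is a function of the record, then $V(S)\le E\psi_A^2$. The Cramér–Rao bound for complete routes is $V^*$, and $V(S)\ge V^*$ for every $S$.*

**Proof.** Write the derivative of $\pi(e)$ along a curve as $\pi(e)h(e)$, so that $h$ has mean zero at each vertex. The score of a route is $\ell=\sum h(e)$, summed over its edges, and $I=E\big[E[\ell\mid\text{record}]^2\big]$. Differentiating the sum over routes gives

$$\theta'=\sum_{w\in O}\hat\pi(w)\sum_{e:\,w\to w'}\pi(e)h(e)\big(v(w')-v(w)\big).$$

Both $\psi_A$ and $\ell$ are sums of martingale differences, so products of terms from different steps have mean zero. This gives (2.3), and also $E[\psi_A\ell]=\theta'$. If $\psi_A$ is a function of the record, the Cauchy–Schwarz inequality yields $(\theta')^2\le I\,E\psi_A^2$.

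For $A_w=\rho(w)$, the variable $\psi_A$ is a function of the route and is itself a score. Along its curve $\theta'=E\ell^2=V^*$, which proves the last assertions. $\square$

## 3 Relays of blocking sets

**Definition 4.** A *relay* is a scheme given by numbers $g(x,w)\in[0,1]$. A unit which reaches a non-free vertex $w$, and whose last recorded vertex is $x$, is logged with probability $g(x,w)$, using a fresh coin.

So each recorded vertex $x$ names a blocking set, possibly a random one, and we record the unit's first entry into that set. A route may meet the set any number of times.

Let $p(x,w)$ be the probability that $w$ is the next recorded vertex after $x$. Let $\hat p(x,\cdot)=p(x,\cdot)$ for $x\notin U$. For $x\in U$, let $\hat p(x,\cdot)$ give the marker of each edge $e$ leaving $x$ the probability $\hat\pi(e)$. For each $x$ that can be recorded, put

$$m(x)=\hat P(x\text{ recorded})/P(x\text{ recorded}).$$

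**Proposition 1.** *For every relay, manipulation and choice of edge probabilities,*

$$\pi(y\mid Do\ Int)=\sum_{w_0=x_0,\,x_1,\dots,\,x_k=y}\ \prod_{i=1}^k\hat p(x_{i-1},x_i), \tag{3.1}$$

*where the sum is over possible sequences of recorded vertices. Estimate $\theta$ by substituting relative frequencies for $p$ in (3.1). This estimator is consistent and asymptotically normal with variance (2.3), for the system of weights $A_w=m(x)$, where $x$ is the last recorded vertex at or before $w$.*

**Proof.** The recorded vertices form a Markov chain under both laws. The path from $x\notin U$ to the next recorded vertex uses no edge leaving $U$, so the transition probabilities from $x$ agree under the two laws. This proves (3.1).

Let $A_w^-$ be the value of $m$ at the last recorded vertex strictly before $w$. Suppose $w$ is neither the root nor a marker. By the same observation, the event that a unit reaches $w$ with last record $x$ is $m(x)$ times as likely under $\hat P$ as under $P$. Hence

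$$E[A_w^-\mid w]=\rho(w),\qquad m(w)=E[A_w^-\mid w\text{ recorded}]. \tag{3.2}$$

So recording at $w$ replaces the weights of the recorded units by their average, and $E[A_w\mid w]=\rho(w)$. At free vertices $m=\rho$ by definition.

The relative frequency estimating $p(x,w)$ has influence function

$$1\{x\text{ recorded}\}\,\big(1\{w\text{ is recorded next}\}-p(x,w)\big)\big/P(x\text{ recorded}).$$

The derivative of $\theta$ with respect to $p(x,w)$ is $\hat P(x\text{ recorded})\,v(w)$. By the delta method, the estimator has influence function $\sum m(x_{i-1})(v(x_i)-v(x_{i-1}))$, summed over recorded $x_{i-1}\in O$. This equals $\psi_A$, by telescoping. $\square$

Expression (2.1) is the case in which $g(x,w)=1$ when $x$ is a marker and $w\in W_Z$, and $g=0$ otherwise. In Example 1, logging the first $a_i$ gives $A_w=\rho(w)$ throughout, and so attains $V^*$ at cost at most 1.

In general, (2.3) tells us to keep the weights at each position close together. We shall log only those units whose weights are far from a suitable centre. Each such log uses up a fixed amount of entropy, and the total supply does not depend on the length of the routes.

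Let $q(a)$ be either $a$ or $a(1+a/K)$, where $K>0$. Let $\varphi$ be continuous on $[0,\infty)$ with $\varphi''=1/q$ on $(0,\infty)$. For $m>0$ put

$$d(a,m)=\varphi(a)-\varphi(m)-\varphi'(m)(a-m).$$

**Lemma 2.** *Let $A\ge0$ take finitely many values, with $EA>0$, and let $c>0$. There are $m>0$ and a function $\gamma$ with values in $[0,1]$ such that*

$$\gamma(a)=1\text{ if }d(a,m)>c,\qquad \gamma(a)=0\text{ if }d(a,m)<c,\qquad E[\gamma(A)(A-m)]=0.$$

**Proof.** We have $\partial d/\partial m=(m-a)/q(m)$. So $d(a,m)\to\infty$ as $m\to\infty$, and also as $m\to0$ if $a>0$. The function $E\max(d(A,m)-c,0)$ therefore has a minimiser $m>0$.

Each of its one-sided derivatives there has the form $E[\gamma(A)(m-A)]/q(m)$, for some $\gamma$ satisfying the first two requirements. The left derivative is at most zero and the right derivative is at least zero. A convex combination of the two functions $\gamma$ satisfies all three requirements. $\square$

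**Proposition 2.** *Consider any uncoloured CEG with a response in $[0,1]$.*

*(a) For every manipulation and every $b>0$, there is a relay of cost at most $b$ whose estimator has asymptotic variance at most*

$$V^*+\frac{3s^2D}{b}.$$

*(b) For every singular manipulation and every $b\ge1$, there is a relay of cost at most $b$ whose estimator has asymptotic variance at most*

$$V^*+\frac{8\,\big(1+\log(257+4V^*)\big)}{b}.$$

**Proof.** Fix $\varphi$ and $c>0$, to be chosen below.

*Construction.* Take the vertices in topological order. On reaching a non-free $w$, the law of $A_w^-$ given $w$ has already been determined. If $\rho(w)=0$, all arriving weights are zero and we log nothing. Otherwise apply Lemma 2 to this law, obtaining $m$ and $\gamma$, and put $g(x,w)=\gamma(m(x))$. By (3.2), logged units receive the weight $m$. Hence every unit at $w$ satisfies

$$d(A_w,m)\le c. \tag{3.3}$$

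*Cost.* Define $A_w$ at all vertices by the rule in Proposition 1, and follow $\varphi(A_w)$ along a route. It starts at $\varphi(1)$. The terminal weight has mean 1, so the total expected change is non-negative by Jensen's inequality.

At a non-free $w$ with $\rho(w)>0$, the expected change is

$$\begin{aligned}\pi(w)E\big[\gamma(A_w^-)\big(\varphi(m)-\varphi(A_w^-)\big)\mid w\big]&=-\pi(w)E\big[\gamma(A_w^-)\,d(A_w^-,m)\mid w\big]\\&\le-c\,P(w\text{ logged}).\end{aligned}$$

At members of $U$ and at terminals all weights are averaged, so the expected change is at most zero. The markers together contribute

$$\Gamma=\sum_{u\in U}\pi(u)\Big[\sum_{e\text{ leaving }u}\pi(e)\,\varphi\Big(\rho(u)\frac{\hat\pi(e)}{\pi(e)}\Big)-\varphi(\rho(u))\Big].$$

The cost is therefore at most $\Gamma/c$.

*Variance.* Only non-free vertices with $\rho=\rho(w)>0$ contribute to the excess in (2.3). Let $a\le a'$ be the extreme values of $A_w$ at such a vertex. From $E[(a'-A_w)(A_w-a)\mid w]\ge0$ and $\rho^2+aa'\ge2\rho\sqrt{aa'}$, we get

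$$\operatorname{Var}(A_w\mid w)\le(a'-\rho)(\rho-a)\le\rho\,(\sqrt{a'}-\sqrt a)^2. \tag{3.4}$$

*(a)* If $D=0$, then $\rho\equiv1$ and we log nothing. Otherwise take $\varphi(x)=x\log x$ and $c=D/b$. Then $\Gamma=D$, so the cost is at most $b$.

We have $d(mt^2,m)=mF(t)$, where $F(t)=2t^2\log t-t^2+1$ and $F'(t)=4t\log t$. The inequality $t\log t\ge t-1$ gives $F(t)\ge(t-1)^2$ for $t\ge0$, and $F(t)\ge2(t-1)^2$ for $t\ge1$. So (3.3) confines $\sqrt{A_w}$ to the interval $[\sqrt m-\sqrt c,\ \sqrt m+\sqrt{c/2}]$, whose squared length is less than $3c$. By (3.4),

$$\operatorname{Var}(A_w\mid w)\le3c\rho(w). \tag{3.5}$$

Now (2.3) and (2.2) give the result.

*(b)* Take $K=256+4V^*$, $c=(1+\log(1+K))/b$, and

$$\varphi(x)=-x\log(1+K/x)-K\log(1+x/K),$$

for which $q(x)=x(1+x/K)$. For a singular manipulation, $\rho=1$ on $U$ and $\sum_{u\in U}\pi(u)=1$. Since $\varphi\le0$, we have $\Gamma\le-\varphi(1)\le1+\log(1+K)$. So the cost is at most $b$. Also $c\le K/32$, since $K\ge256$ and $b\ge1$.

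Put $\Delta=a'-a$. By (3.3), convexity, and the bound $\varphi''\ge1/q(a')$ on $(a,a')$,

$$2c\ge d(a,m)+d(a',m)\ge\varphi(a)+\varphi(a')-2\varphi\Big(\frac{a+a'}2\Big)\ge\frac{\Delta^2}{4q(a')}.$$

Hence $\Delta^2\le8c\,q(a')\le a'(a'+K)/4$, and so $\Delta\le a'/2+K/4$. As $a'\le\rho+\Delta$, it follows that $a'\le2\rho+K/2$. By (3.4),

$$\operatorname{Var}(A_w\mid w)\le\rho\Delta^2/a'\le8c\rho(1+a'/K)\le16c\rho(1+\rho/K).$$

The excess in (2.3) is thus at most $16c(s^2+V^*/K)\le8c$. $\square$

Part (b) makes no assumption on overlap. It has the following consequence.

**Corollary 1.** *There is an absolute constant $C$ with this property. For every singular manipulation of an uncoloured CEG with $Y\in\{0,1\}$ and $\theta\in[\frac14,\frac34]$, and every $b\ge1$, some relay of cost at most $b$ has asymptotic variance at most $(1+C/b)V^*$.*

**Proof.** The vertices before $U$ contribute at most $1/4$ to $\sum_{O}\pi(w)\sigma^2(w)$, as do the vertices after $U$, because on each part $v$ is a $P$-martingale in $[0,1]$. The equality in (2.2) and the Cauchy–Schwarz inequality give $s^4\le V^*/2$. Hence $V^*\ge9/128$, and Proposition 2(b) gives the claim. $\square$

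Tuning a relay to the wrong probabilities does not affect consistency, by Proposition 1. Its effect on precision is also controlled. Suppose the relay of part (a) is built from planning values with relative entropy $D^\circ$, and that all idle and manipulated path probabilities are within a factor $\kappa$ of the planned ones. Then its cost is at most $\kappa b$.

The coefficient $E[A_w^21_w]$ in (2.3) is the sum over $x$ of $\hat P(x\text{ recorded})^2/P(x\text{ recorded})$, multiplied by the probability of passing from $x$ through $w$ with no further record. It therefore changes by a factor of at most $\kappa^4$. Applying (3.5) at the planning values, and converting back, bounds the variance by $\kappa^7(V^*+3s^2D^\circ/b)$.

## 4 Lower bounds

Our examples all have the form of Example 1.

**Definition 5.** In a *two-arm* CEG, the root leads to $w_1$ with probability $1/M$ and otherwise to $w_2$, and these positions have no other parents. We call the corresponding units *treated* and *untreated*. The manipulation forces the edge to $w_1$. Every route ends at an *exit*, which is a pair of equally likely edges carrying $Y=0$ and $Y=1$. We write $X$ for the position at which a unit exits, and $R$ for its record without $Y$.

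This is a singular manipulation in the original sense of Thwaites and Smith, with $W_X=\{w_1\}$. We have $v=\frac12$ at all positions, so

$$\theta=\tfrac12,\qquad s^2=\tfrac14,\qquad D=\log M,\qquad V^*=\tfrac14E\rho(X)^2=\tfrac14\hat E\rho(X)\ge\tfrac14.$$

Given a function $f$ on positions, multiply the probabilities of the exit edges at $w$ by $1+tf(w)$ for $Y=1$, and by $1-tf(w)$ for $Y=0$. This curve has score $(2Y-1)f(X)$, and $\theta'=\frac12\hat Ef(X)$. At $t=0$, $Y$ is independent of $(X,R)$. Hence

$$V(S)\ge\frac{(\hat Ef(X))^2}{4I},\qquad I=\sum_{R_0}\frac{\big(E[f(X)1\{R=R_0\}]\big)^2}{P(R=R_0)}. \tag{4.1}$$

By Jensen's inequality, treated units contribute at most $\hat Ef(X)^2/M$ to $I$. To bound the rest, we condition on the unit being untreated and on its seed.

We begin with condition (A). An *antichain* is a set of positions no two of which lie on a common route. Every blocking set satisfying (A) is an antichain.

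**Proposition 3.** *Let $M\ge2$ and $n>k\ge0$. In Example 1, $V^*\le\frac12$. Suppose that, for each value of the seed, the positions which $S$ can log lie in a union of $k$ antichains. Then*

$$V(S)\ge\tfrac14\Big(\frac1M+\frac k{n-k}\Big)^{-1}.$$

**Proof.** Since $\rho(a_i)\le2$, we have $V^*\le\frac12$. Take $f(a_i)=1$ and $f(w_2)=-1$. Then $\hat Ef(X)=1$, and treated units contribute at most $1/M$ to $I$.

Fix the seed. At most $k$ of the $a_i$ can be logged, and an untreated unit visits each with probability at most $1/n$. So the probability $p$ that it has some $a_i$ logged is at most $k/n$. Such units have $f(X)=1$, and all other untreated units share one value of $R$. As $f(X)$ has mean zero among untreated units, their contribution is $p+p^2/(1-p)\le k/(n-k)$. $\square$

As $n\to\infty$ this bound tends to $M/4$, which is attained by logging nothing and averaging the responses of treated units. So no fixed number of sets satisfying (A) guarantees any gain, however the resulting data are analysed.

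We now remove all restrictions on the scheme other than its cost.

**Proposition 4.** *For all $M\ge4$ and $b\ge1$, there is an uncoloured two-arm CEG with $V^*\le M/4$ on which every scheme of cost at most $b$ has*

$$V(S)\ge V^*+2^{-16}\,\frac{\lfloor\log_4M\rfloor}{b}.$$

Here $s^2D=\frac14\log M$ and $\log(257+4V^*)=O(\log M)$. Both parts of Proposition 2 are therefore sharp up to an absolute constant on these graphs.

**Proof.** We construct a martingale, and let the units run through it backwards.

*The martingale.* Let $J=\lfloor\log_4M\rfloor$ and $\beta=4b/J$. For $1\le j\le J$ put

$$x_j=2^{J+j-1},\qquad k_j=\big\lceil\sqrt{\beta x_j}\,\big\rceil,\qquad n_j=k_j^2,\qquad h_j=\frac{x_j}{2k_j}.$$

Since $\beta x_j\ge1$, we have $\beta x_j\le n_j\le4\beta x_j$.

Define a Markov chain $Z_0=1,Z_1,\dots,Z_N$. Its positive indices are divided into $J$ consecutive blocks, with $n_j+1$ indices in block $j$.

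- At the first index of block $j$, the chain jumps from its current value $z$ to $x_j$ with probability $z/x_j$, and otherwise to 0.
- At each later index of the block it makes a *move* of $\pm h_j$, with equal probabilities, unless it is at $0$ or $2x_j$, where it stays.

Since $x_{j+1}=2x_j$, this is a well-defined martingale with values in $[0,4^J]\subseteq[0,M]$.

Block $j$ starts at $x_j$ with probability $1/x_j$. By Kolmogorov's inequality, the chain then reaches $0$ or $2x_j$ within the block with probability at most $n_j/(2k_j)^2=\frac14$. The expected total number of moves is therefore at least

$$\sum_j\frac{3n_j}{4x_j}\ge\tfrac34\beta J=3b. \tag{4.2}$$

*The graph.* Take a position $(t,z)$ for each possible value $z$ of each $Z_t$. Join $w_1$ to $(N,z)$ with probability $zP(Z_N=z)$. Join $w_2$ to $(N,z)$ with probability $\frac{M-z}{M-1}P(Z_N=z)$.

At $(t,z)$ a unit exits with a probability depending only on $t$. If it does not exit, it goes to $(t-1,z')$ with probability $P(Z_{t-1}=z'\mid Z_t=z)$. Edges of probability zero are omitted. Choose the exit probabilities so that the exit index $T$ satisfies

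$$P(T=0)=\tfrac12,\qquad P(T=t)=\frac1{2J(n_j+1)}\quad\text{for }t\text{ in block }j.$$

An idle unit follows $(N,Z_N),\dots,(T,Z_T)$, with $T$ independent of the chain and the arm. The manipulated law of this sequence has density $Z_N$ with respect to the idle law. Hence $\rho(t,z)=E[Z_N\mid Z_t=z]=z$, and $V^*=\frac14EZ_T^2\le M/4$.

*The bound.* Take $f=\rho$ in (4.1), and let $\varepsilon=E\operatorname{Var}(Z_T\mid R)$. Then $\hat Ef(X)=4V^*$ and $I=4V^*-\varepsilon$, so

$$V(S)\ge V^*+\varepsilon/4. \tag{4.3}$$

Generate the seed, the arm and the whole chain first, and $T$ afterwards. Let $\mu_t$ be the value that $E[Z_T\mid R]$ would take if $T$ were $t$. Then

$$\varepsilon=E\sum_tP(T=t)(\mu_t-Z_t)^2. \tag{4.4}$$

Consider the positions that would be logged if $T$ were 0. Their expected number is at most $2b$. Call a move between indices $t-1$ and $t$ *missed* if $(t-1,Z_{t-1})$ is not among them. By (4.2), the expected number of missed moves is at least $b$.

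Logging decisions depend only on the seed and the path so far. So for a missed move, exits at $t$ and at $t-1$ produce the same $R$, and $\mu_t=\mu_{t-1}$. If the move is in block $j$, then

$$(\mu_t-Z_t)^2+(\mu_{t-1}-Z_{t-1})^2\ge h_j^2/2.$$

Each index belongs to at most two moves. Each missed move therefore adds to the sum in (4.4) at least

$$\frac1{4Jn_j}\cdot\frac{h_j^2}4=\frac{x_j^2}{64Jn_j^2}\ge\frac1{1024J\beta^2}=\frac J{2^{14}b^2}.$$

Thus $\varepsilon\ge2^{-14}J/b$, and (4.3) completes the proof. $\square$

## 5 A fixed number of positions for each unit

A relay may log many positions on a few units, whereas (2.1) uses only one on each. We now impose a limit of this second kind.

**Definition 6.** Let

$$\Lambda_r(M)=\sup\ \inf_S\ \frac{V(S)}{1+V^*}.$$

The supremum is over uncoloured CEGs with a response in $[0,1]$ and a singular manipulation of overlap $1/M$. The infimum is over schemes which never log more than $r$ positions on a unit.

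In the setting of Corollary 1, which includes all two-arm CEGs, $1+V^*$ is within a constant factor of $V^*$.

Call a vertex *downstream* if it comes after $U$. Let $L=1/\pi(e)$ for a unit which takes a forced edge $e$, and $L=0$ otherwise. Then $\rho(w)=E[L\mid w]\le M$ at downstream vertices. The next lemma lets other units take over from those that followed a forced edge.

**Lemma 3.** *Let $G$ be an event determined by the seed and the edge taken out of $U$. Let $\lambda>0$, and let $\alpha\ge0$ be a function on downstream vertices. Suppose that, for every downstream $w$,*

*(1) $\sum_x\alpha(x)\pi(w\mid x)\le\hat\pi(w)$;*

*(2) $P(G,\text{ route passes }w)\ge\hat\pi(w)/\lambda$ if $\alpha(w)>0$.*

*Then, using one extra coin at each vertex, we can recruit units in $G$, each at most once, so that $P(\text{recruited at }w)=\alpha(w)/\lambda$ for all $w$.*

**Proof.** Work in topological order. If $\alpha(w)>0$, the probability of reaching $w$ in $G$ without having been recruited is

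$$P(G,\text{ route passes }w)-\sum_{x\ne w}\alpha(x)\pi(w\mid x)/\lambda\ \ge\ \alpha(w)/\lambda.$$

Recruit the required fraction of these units. $\square$

**Proposition 5.** *For $M\ge16$, and up to absolute constant factors,*

$$\Lambda_0(M)\asymp M,\qquad\Lambda_1(M)\asymp\sqrt M,\qquad\Lambda_r(M)\asymp1+\frac{\log M}r\quad(r\ge2).$$

**Proof.** For the upper bounds we use Lemma 1, with $A_w=1$ before $U$. Our weights change only at recorded vertices, and can be read from the record, which includes the coins. So $\psi_A$ telescopes to a function of the record. For the lower bounds we use two-arm CEGs.

*The case $r=0$.* The downstream weights $A_w=L$ give $V(S)\le Ms^2$. Proposition 3 with $k=0$ gives the lower bound.

*Upper bound for $r=1$.* Let $W$ be the set of downstream vertices in $O$ with $\rho\le\sqrt M$. Call a unit *rare* if $L>2\sqrt M$. A rare unit carries the weight $L$ until it first enters $W$, where it is logged and its weight becomes zero. Other units carry $L$ to the end.

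Let $\alpha(x)=\hat P(\text{rare, and first enters }W\text{ at }x)$, and let $G$ be the event that a unit is not rare. Condition (1) of Lemma 3 holds because these first entries are disjoint events. For $w\in W$,

$$P(G,\text{ route passes }w)\ge\pi(w)-\frac{\hat\pi(w)}{2\sqrt M}\ge\frac{\hat\pi(w)}{2\sqrt M}.$$

So Lemma 3 applies with $\lambda=2\sqrt M$. Log each recruit where it is recruited, and add $\lambda$ to its weight from there on. No unit is logged twice.

The expected weight added at each $x$ is $\alpha(x)$, which equals the expected weight removed there. So we have a system of weights. Units in $G$ have $A_w\le4\sqrt M$. A rare unit with $A_w>0$ is outside $W$, so $A_w\le M\le\sqrt M\rho(w)$. By (2.3) and (2.2),

$$V(S)\le\sqrt M(V^*+4s^2)\le\sqrt M(1+V^*).$$

*Lower bound for $r=1$.* Put $\delta=M^{-1/2}\le\frac14$, and take two further positions $a_1,a_2$. The position $w_1$ leads to $a_1$. From $w_2$ a unit exits with probability $\frac12$, goes to $a_1$ with probability $\delta$, and otherwise goes to $a_2$. From $a_1$ it exits with probability $\delta$, and otherwise goes to $a_2$, where it exits. Then $\rho(a_1)\le1/\delta$ and $\rho(a_2)\le4$, so $V^*\le\frac54$.

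Take $f(a_1)=1/\delta$ and $f=0$ elsewhere. Then $\hat Ef(X)=1$, and treated units contribute at most $\delta$ to $I$.

For a fixed seed, the untreated units which exit at $a_1$ share one value of $R$. If $a_1$ is logged, they share it with all untreated units passing $a_1$, since no second log is allowed. Otherwise they share it with those exiting at $w_2$. In both cases this value has conditional probability at least $\delta$, so it contributes at most $(\delta^2/\delta)^2/\delta=\delta$. Hence $I\le2\delta$, and $V(S)\ge\sqrt M/8$.

*Upper bound for $r\ge2$.* Let $J=\lceil\log_2M\rceil$ and $\lambda_j=2^{J-j}$ for $0\le j\le J$. Let $W_j$ be the set of downstream vertices in $O$ with $\rho\le\lambda_j$, and let $W_{J+1}=\emptyset$.

*Leg $j$* of a route runs from its first vertex in $W_j$ up to, but not including, its first vertex in $W_{j+1}$ or its terminal. Legs may be empty. The sets are nested and $W_0$ contains every downstream vertex in $O$, so each such vertex on a route lies on exactly one leg.

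Divide the indices $0,\dots,J$ into $k=\lceil(J+1)/\lfloor r/2\rfloor\rceil$ groups of size at most $\lfloor r/2\rfloor$. The seed assigns each unit to a uniformly chosen group. For each $j$ separately, apply Lemma 3 with $G$ the event of being assigned to the group containing $j$, and with

$$\alpha(x)=\hat P(\text{first vertex in }W_j\text{ is }x),\qquad\lambda=k\lambda_j.$$

A unit recruited for $j$ carries the weight $k\lambda_j$ until the first vertex, at or after its recruitment, which is in $W_{j+1}$ or is a terminal. Record both ends of this stretch. At most $r$ positions are logged on any unit.

Let $A_w$ be the total weight carried at $w$. By construction,

$$k\lambda_j\,P(\text{weight }j\text{ is carried at }w)=\hat P(w\text{ is on leg }j).$$

Summing over $j$ shows that we have a system of weights.

Since the $\lambda_j$ halve, the square of any sum of distinct $\lambda_j$ is at most three times the sum of their squares. If $w$ is on leg $j$, then either $\lambda_j<2\rho(w)$ or $\lambda_j=1$. Hence

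$$E[A_w^21_w]\le3k\sum_j\lambda_j\hat P(w\text{ is on leg }j)\le3k\,(2\rho(w)+1)\,\hat\pi(w).$$

So $V(S)\le6k(1+V^*)$, and $k=O(1+(\log M)/r)$.

*Lower bound for $r\ge2$.* Let $n=\lfloor\log_2M\rfloor$, and take a chain $a_1\to\dots\to a_n$. A unit exits at $a_j$ with probability $\frac34$ for $j<n$, and always at $a_n$. The position $w_2$ leads to $a_1$. The position $w_1$ leads to $a_j$ with probability $2^{-j}$ for $j<n$, and otherwise to $a_n$. Then

$$\tfrac34\,2^{-j}\le\hat P(X=a_j)\le\hat\pi(a_j)\le\sum_{i\le j}2^{1-i}4^{i-j}\le4\cdot2^{-j},\qquad\pi(a_j)\ge2\cdot4^{-j}.$$

So $\rho(a_j)\le2^{j+1}$ and $V^*\le2n$.

Take $f(a_j)=2^j$. Then $\hat Ef(X)\ge3n/4$, and treated units contribute at most $8\cdot2^n/M\le8$ to $I$.

An untreated unit exits at $a_j$ with probability between $3\cdot4^{-j}$ and $4\cdot4^{-j}$. For a fixed seed, $R$ divides its possible exits into at most $r+1$ intervals. An interval starting at $a_i$ contributes at most $(8\cdot2^{-i})^2/(3\cdot4^{-i})<22$. Thus $I\le37r$, and

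$$V(S)\ge\frac{n^2}{300r},\qquad\frac{V(S)}{1+V^*}\ge\frac n{900r}.$$

This ratio is also at least $\frac15$, since $V(S)\ge V^*\ge\frac14$. $\square$

## 6 Efficient Causal Analysis on CEGs and BNs

A discrete BN consisting of a treatment, a chain of mediators and a response gives an uncoloured CEG. Its efficient influence function $\psi_\rho$ generally involves every mediator, so none can be discarded without loss. Under the conditions of Corollary 1, however, any fixed efficiency below one can be reached by logging a bounded number of mediators on average, however long the chain. The saving comes from choosing events to be reported, rather than variables to be measured on everybody.

Our estimators remain valid when the CEG is coloured. But colours can lower the complete-data bound, and this further gain cannot always be recovered cheaply.

**Proposition 6.** *For all $M\ge2$ and $b>0$, there is a coloured two-arm CEG, in which no route meets a stage twice, with the following property. In the coloured model the complete-data Cramér–Rao bound is at most $8$, but every scheme of cost at most $b$ has bound at least $M/32$.*

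**Proof.** Let $n\ge M(32b+1)$ be an integer, and take the two chains

$$w_1\to a_1\to\dots\to a_n\to w_3,\qquad w_2\to a_1'\to z_1\to\dots\to a_n'\to z_n\to w_3.$$

A unit exits with probability $1/n$ at each $a_i$, $a_i'$ and $z_i$, and always at $w_3$. The only non-trivial stages are the pairs $\{a_i,a_i'\}$, so the model requires corresponding edges at $a_i$ and $a_i'$ to have equal probabilities. A unit is untreated and reaches $w_3$ with probability at least $\frac12(1-1/n)^{2n}\ge\frac1{32}$.

Put $A(a_i')=\hat\pi(a_i)/\pi(a_i')$, $A(w_3)=\rho(w_3)$, and $A=0$ elsewhere. Let $\psi=A(X)(Y-\frac12)$. Along any curve in the coloured model, $h$ agrees at $a_i$ and $a_i'$, so the calculation in Lemma 1 gives $E[\psi\ell]=\theta'$. Since $A\le32$ and $EA(X)=1$, the complete-data bound is at most $E\psi^2\le8$.

Now take $f=1$ at the $a_i$ and $a_i'$, $f=-1$ at the $z_i$, and $f(w_3)=0$. This perturbation respects the stages, so (4.1) applies. We have $\hat Ef(X)\ge\frac12$, and treated units contribute at most $1/M$ to $I$.

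For a fixed seed, let $k$ be the number of positions logged on an untreated unit which reaches $w_3$. The cost constraint gives $Ek\le32b$. The record divides the untreated exits into at most $k+1$ intervals. In each interval, the sum of $f$ weighted by exit probabilities is alternating with decreasing terms, so its absolute value is at most its first term's. Each interval therefore contributes at most $1/n$. Hence $I\le1/M+(32b+1)/n\le2/M$, and (4.1) gives the result. $\square$

Our cost counts the positions reported, and presumes that entry into a set of positions can be noticed when it happens. The lower bounds do not cover records compiled after the route is complete, or records which include its final edge or its length at no cost. The best constant in Proposition 2(a) remains open.

## References

K.J. Åström and B.M. Bernhardsson. 2002. Comparison of Riemann and Lebesgue sampling for first order stochastic systems. In *Proceedings of the 41st IEEE Conference on Decision and Control.*

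S. Athey, R. Chetty, G.W. Imbens and H. Kang. 2019. The Surrogate Index. NBER Working Paper 26463.

W. Chae, E. Nwankwo, H. Qin and A. Zhou. 2026. Optimal Expert Annotation for Evaluating Sequential Decision Policies from Text Records. arXiv:2609.26707.

D. Cheikhi and D. Russo. 2023. On the Statistical Benefits of Temporal Difference Learning. arXiv:2301.13289.

F.R. Guo, E. Perković and A. Rotnitzky. 2023. Variable elimination, graph reduction and the efficient g-formula. *Biometrika 110.*

N. Kallus and M. Uehara. 2020. Double Reinforcement Learning for Efficient Off-Policy Evaluation in Markov Decision Processes. *Journal of Machine Learning Research 21.*

A. Rotnitzky and E. Smucler. 2020. Efficient Adjustment Sets for Population Average Causal Treatment Effect Estimation in Graphical Models. *Journal of Machine Learning Research 21.*

P.A. Thwaites. 2013. Causal identifiability via Chain Event Graphs. *Artificial Intelligence 195.*

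P.A. Thwaites and J.Q. Smith. 2006. Evaluating Causal effects using Chain Event Graphs. In *Proceedings of the 3rd European Workshop on Probabilistic Graphical Models.*

P.A. Thwaites, J.Q. Smith and E. Riccomagno. 2010. Causal analysis with Chain Event Graphs. *Artificial Intelligence 174.*

A.W. van der Vaart. 1998. *Asymptotic Statistics.* Cambridge University Press.

N. Whiteley, A. Lee and K. Heine. 2016. On the role of interaction in sequential Monte Carlo algorithms. *Bernoulli 22.*
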